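# A square law for winner-take-all competition between groups of neurons started from rest

Claude

*Autonomous unpublished manuscript*

## Abstract

Lateral inhibition can make overlapping groups of neurons compete, but a very weakly driven group can win if the initial condition favors it. We ask how good the winner is when the network starts from rest. For self-excitation $0\le\alpha<1$ and inhibition $\beta>1-\alpha$, we prove that the squared input lost by any stored group is at most a constant $K$ times the squared input arriving outside it. The constant does not depend on the groups or on the number of neurons. If $\alpha+\beta\ge 2/(2-\alpha)$, and in particular if $\beta\ge1$, its best value is exactly $1+1/(2\alpha+2\beta-1)$. In general its best value has order $1+\ln(1+1/\beta)$. We derive a condition for exact retrieval of a group. We also show that the squared error of the network's reconstruction is within a factor $1+K$ of the optimum over all permitted sets. Finding that optimum is the weighted vertex cover problem, and the factor tends to 2 as $\beta\to\infty$.

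&nbsp;

Xie, Hahnloser and Seung [1, 2] showed how to store groups of neurons as the permitted sets of a lateral inhibitory network, and determined which groups can win from *some* initial condition. Their criterion admits very poor winners. A single neuron with unit input, once active, can hold down any number of rivals with unit input. A network that has been silent before the stimulus arrives gives no group such a head start. Does it then choose a group that accounts well for the stimulus?

Earlier theory mostly concerns which steady states exist and are stable [2, 3, 4]. He and Li [5] estimate basins of attraction of a given threshold-linear network by semidefinite programming, and of chain networks by linear programming. Competitive networks have also served as heuristics for cliques and independent sets [6, 7]. Mooij and Kryven [7] observe that Lotka–Volterra dynamics favors large independent sets, but their guarantee for general graphs deteriorates with the maximum degree. For the network of [1], we know of no earlier bound on the quality of the winner that is independent of the groups.

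In this paper we prove such a bound. The relevant measure of a group is the sum of the *squares* of its inputs, rather than the plain sum that ranks potential winners in [1]. Two classical ideas suggest this. For large $\beta$, the positive net inputs initially obey $\dot u_i\approx-\beta\sum_jJ_{ij}u_j$, where $J$ is the inhibitory connectivity. These are Lanchester's equations of attrition [8], in which each connection removes equal amounts of $u^2$ from its two ends. Removing equal weight from the ends of an edge is also the principle of the vertex cover algorithm of Bar-Yehuda and Even [9]. This picture is only heuristic, because activity leaks away and silenced neurons can recover and compete again. Our main task is to bound the harm that one neuron can do over all time.

## 1 Basic definitions

Let any collection of groups be given, possibly overlapping, that covers a finite set of neurons. Put $J_{ij}=0$ if some group contains both $i$ and $j$, and $J_{ij}=1$ otherwise. The network of [1] is

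$$\dot x_i+x_i=\Big[b_i+\alpha x_i-\beta\sum_jJ_{ij}x_j\Big]^+,\qquad x(0)\ge0, \tag{1}$$

where $z^+=[z]^+=\max\{z,0\}$ and the input $b$ is constant. Throughout the paper,

$$0\le\alpha<1,\qquad \beta>\kappa:=1-\alpha .$$

In this regime a set $A$ is *permitted*, meaning that it can be active at a stable steady state, exactly when $J_{ij}=0$ for all $i,j\in A$. Every group is permitted. Trajectories are bounded, and their limit points are steady states because (1) has a Lyapunov function [1, 3].

**Definition 1** *The network starts from* rest *if $x(0)=0$. The* power *of a set $S$ is $P(S)=\sum_{i\in S}(b_i^+)^2$. The* net input *to neuron $i$ is $u_i(t)=[b_i-\beta\sum_jJ_{ij}x_j(t)]^+$, and $\underline u_i=\inf_{t\ge0}u_i(t)$.*

Since $\dot x_i=\max\{-x_i,\;b_i-\kappa x_i-\beta\sum_jJ_{ij}x_j\}$, every limit point $x^*$ satisfies

$$\underline u_i\le\kappa x_i^*\le b_i^+ . \tag{2}$$

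We use the abbreviations

$$\lambda=\beta-\kappa,\qquad\theta=\frac{\lambda}{1+\lambda},\qquad g(t)=\frac{1-e^{-\kappa t}}{\kappa},\qquad\phi(t)=1+\alpha g(t).$$

They satisfy

$$\theta=\lambda(1-\theta),\qquad\kappa+\theta\alpha=(1-\theta)\beta,\qquad\dot\phi=\alpha e^{-\kappa t}=1-\kappa\phi. \tag{3}$$

Our exact constant requires the condition

$$\alpha+\beta\ge\frac{2}{2-\alpha},\qquad\text{equivalently}\qquad\alpha\le2\theta, \tag{4}$$

which holds whenever $\beta\ge1$. Define

$$K_0=1+\frac1{2\alpha+2\beta-1}=\frac2{1+\theta},\qquad K_1=5+\frac12\ln\Big(1+\frac1\beta\Big).$$

We set $K=K_0$ if (4) holds, and $K=K_1$ otherwise.

## 2 The square law

**Theorem 1** *For every collection of groups, input, initial condition and permitted set $A$,*

$$\sum_{i\in A}\big(u_i(0)^2-\underline u_i^2\big)\le K\,P(A^c).$$

*In particular, if the network starts from rest, the neurons of $A$ that are inactive at a limit point have total power at most $K\,P(A^c)$.*

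The proof takes four lemmas. Call the neurons outside $A$ *rivals*. We first give the rivals two advantages: they no longer inhibit each other, and their activities never decrease. Choose numbers $c_j\ge b_j^+$ for $j\notin A$, put $a_i=b_i-\beta\sum_jJ_{ij}x_j(0)$ for $i\in A$, and solve

$$\dot y_j=\Big[c_j-\kappa y_j-\beta\sum_{i\in A}J_{ij}z_i\Big]^+,\qquad
\dot z_i+z_i=\Big[a_i+\alpha z_i-\beta\sum_{j\notin A}J_{ij}y_j\Big]^+ \tag{5}$$

from $y(0)=0$, $z(0)=0$. Then $z_i\ge0$, and $y_j$ is nondecreasing with $y_j\le c_jg$. Define the nonincreasing functions

$$m_i=\Big[a_i-\beta\sum_{j\notin A}J_{ij}y_j\Big]^+,\qquad\mu_j=\beta\sum_{i\in A}J_{ij}m_i .$$

**Lemma 1** *For all $t$, we have $x_j(t)-x_j(0)\le y_j(t)$ for $j\notin A$ and $u_i(t)\ge m_i(t)$ for $i\in A$. Moreover,*

$$\sum_{i\in A}\big(u_i(0)^2-m_i(\infty)^2\big)=\sum_{j\notin A}\Delta_j,\qquad\text{where}\quad\Delta_j=2\int_0^\infty\mu_j\dot y_j\,dt. \tag{6}$$

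**Proof:** We use the standard comparison argument for monotone systems [10]. Substitute $x_j-x_j(0)$ for $y_j$ and $x_i$ for $z_i$ in (5). The first equation then holds with "$\le$". The second holds with equality, because $A$ is permitted. Each right side is Lipschitz, and is nonincreasing in every variable other than its own. Therefore

$$E=\sum_{j\notin A}[x_j-x_j(0)-y_j]^++\sum_{i\in A}[z_i-x_i]^+$$

satisfies $\dot E\le CE$ almost everywhere, for some constant $C$. As $E(0)=0$, we get $E\equiv0$, which gives both inequalities. For (6), integrate $-\frac d{dt}m_i^2=2\beta m_i\sum_jJ_{ij}\dot y_j$ and sum over $i$. ∎

We call $\Delta_j$ the *damage* done by rival $j$, and we will show that $\Delta_j\le Kc_j^2$. This is trivial if $c_j=0$ or $\mu_j(0)=0$. Otherwise, rescale (5) so that $c_j=1$, and drop the index $j$ from $y_j$ and $\mu_j$. No damage is done after $\mu$ vanishes. It therefore suffices to bound the damage up to any finite time $T$ such that $\mu>0$ on $[0,T)$. Put

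$$h=1-\kappa y,\qquad q=\beta\sum_{i\in A}J_{ij}z_i,\qquad w=h-q,$$

$$R(t)=2\int_t^T\mu w^+\,ds,\qquad\eta(t)=\beta\int_0^te^{-\kappa(t-s)}\big(y(t)-y(s)\big)\,ds.$$

Then $\dot y=w^+$, so $R$ is the damage still to be done. Also $0<h\le1$, $w(0)=1$, $\eta\ge0$ and $\dot\eta=-\kappa\eta+\beta gw^+$. The next lemma says that a rival with much damage still to do is strongly inhibited.

**Lemma 2** *On $[0,T)$,*

$$\mu\ge\beta\sqrt R,\qquad q\ge g\mu+\beta\eta,\qquad\dot w\le h-w-\kappa w^+-\alpha\beta\eta-\phi\mu. \tag{7}$$

**Proof:** If $J_{ij}=1$, then $-\frac d{dt}m_i^2\ge2\beta m_i\dot y$. Hence $R\le\sum_iJ_{ij}m_i^2\le(\mu/\beta)^2$.

Call $i\in A$ *live* at time $t$ if $J_{ij}=1$ and $m_i(t)>0$. At least one neuron is live, since $\mu>0$. A live neuron satisfies $\dot z_i=m_i-\kappa z_i$ on $[0,t]$, and $m_i(s)\ge m_i(t)+\beta(y(t)-y(s))$ for $s\le t$. Thus $z_i\ge gm_i+\eta$ at time $t$. Summing over live neurons gives the second inequality, and also

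$$\dot q+q\ge\beta\sum_{i\text{ live}}(m_i+\alpha z_i)\ge\phi\mu+\alpha\beta\eta.$$

The third follows from $\dot w=-\kappa w^+-\dot q$ and $q=h-w$. ∎

**Lemma 3** *$R(0)\le K_1$.*

**Proof:** When $w>0$, (7) gives $\dot w\le1-w-\phi\mu$. Since $\dot\phi\ge0$,

$$\frac d{dt}\frac{(w^+)^2}{\phi}\le\frac{2w^+(1-w)}\phi-2\mu w^+\le\frac1{2\phi}+\dot R.$$

Let $\tau=1/\beta$, so that $\kappa\tau<1$. By (3), $\int_0^\tau dt/\phi=\ln\phi(\tau)+\kappa\tau\le\ln(1+1/\beta)+1$. The damage up to time $\min\{\tau,T\}$ is therefore at most $\frac32+\frac12\ln(1+1/\beta)$.

Suppose that $\tau<T$ and $R(\tau)>0$. Let $s$ be the infimum of the times in $[\tau,T)$ at which $w>0$. Then $R(s)=R(\tau)$ and $q(s)\le1$, so (7) gives $\beta g(\tau)\sqrt{R(\tau)}\le1$. Finally, $\beta g(\tau)=(1-e^{-\kappa\tau})/(\kappa\tau)\ge1-1/e$, so $R(\tau)<3$. ∎

For the exact constant, we construct a function of the current state that bounds all future damage.

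**Lemma 4** *If (4) holds, then $R(0)\le K_0$.*

**Proof:** Define

$$\chi=1+\theta\alpha g=1-\theta+\theta\phi,\qquad D=\chi^2-\theta^2\phi,\qquad k=(1-\theta)h-\theta\alpha\eta,$$

$$\ell=\frac{\theta w^++k}{\chi},\qquad w_*=\frac{\theta\phi k}{D},\qquad U=\ell^2+\frac{D}{\phi\chi^2}\big([w-w_*]^+\big)^2.$$

Here $D>0$, because $\chi>\theta\phi$ and $\chi>\theta$. As a function of $(w,k,t)$, $U$ is locally Lipschitz, and it is continuously differentiable for $w>0$. Expanding the squares gives

$$U=\frac{w^2}\phi+\frac{k^2}D\qquad\text{when }w\ge w_*\ge0. \tag{8}$$

At $t=0$ we have $w=1$, $k=1-\theta$ and $w_*=\theta/(1+\theta)$. Hence $U(0)=2/(1+\theta)=K_0$.

Suppose that $R(0)>U(0)$. Since $R(T)=0\le U(T)$, there is a first time $t_1\le T$ at which $R=U$. We obtain a contradiction by showing that $\dot U\le\dot R$ almost everywhere on $[0,t_1)$. On this interval, (7) gives $\mu\ge\beta\ell$.

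We first claim that on $[0,t_1)$

$$\beta\eta\le he^{-\kappa t}. \tag{9}$$

When $w\ge0$, we have $h\ge q\ge\beta(gk/\chi+\eta)$. Multiplying by $\chi$ gives $\beta\eta\le h(\chi-(1-\theta)\beta g)$, which is (9) by (3). While $w<0$, both $h$ and $\eta e^{\kappa t}$ are constant, so (9) persists. It follows from (9) and (3) that $k\ge\kappa h/\beta>0$, and so $w_*>0$.

- *Case $w\le0$.* Here $\dot R=0$. At almost every such time $w^+$ has derivative zero, so $\dot U=\frac d{dt}(k/\chi)^2$. By (3) and (9),

$$\frac d{dt}\frac k\chi=\frac{\theta\alpha}{\chi^2}\big(\kappa\chi\eta-e^{-\kappa t}k\big)=\frac{\theta\alpha(1-\theta)}{\chi^2}\big(\beta\eta-he^{-\kappa t}\big)\le0.$$

For $w>0$ we have $\dot w\le F-\phi\mu$ and $\dot k=G$, where

$$F=h-(1+\kappa)w-\alpha\beta\eta,\qquad G=\theta\alpha\kappa\eta-\big((1-\theta)\kappa+\theta\alpha\beta g\big)w.$$

Write subscripts for partial derivatives. Since $U_w\ge0$ and $\dot R=-2\mu w$,

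$$\dot U-\dot R\le\Phi-\mu(\phi U_w-2w),\qquad\text{where}\quad\Phi=U_wF+U_kG+U_t. \tag{10}$$

We regard $\Phi$ as a continuous function of $w>0$, with $t,h,\eta$ held fixed.

- *Case $0<w\le w_*$.* Here $U=\ell^2$ and $\phi U_w-2w=2D(w_*-w)/\chi^2\ge0$. Substitution using (3) gives

$$\theta F+G=\lambda\chi\ell-\beta\chi w,\qquad\dot\chi=\lambda\chi-\beta\theta\phi .$$

  Consequently

$$\Phi=\frac{2\ell}\chi(\theta F+G-\dot\chi\ell)=\beta\ell(\phi U_w-2w). \tag{11}$$

  The right side of (10) is thus $-(\mu-\beta\ell)(\phi U_w-2w)\le0$.

- *Case $w\ge w_*$.* By (8), $\phi U_w=2w$, so we need $\Phi\le0$. In this range

$$\Phi=\frac{2w}\phi F-\frac{\dot\phi}{\phi^2}w^2+\frac{2k}DG-\frac{\dot D}{D^2}k^2=-p_2w^2+p_1w-p_0$$

  is a quadratic in $w$, with

$$p_2=\frac{1+(2+\kappa)\phi}{\phi^2},\qquad p_0=\frac{\dot Dk^2}{D^2}-\frac{2\theta\alpha\kappa k\eta}D\le\frac{\dot Dk^2}{D^2}.$$

  By (11) and continuity, $w_*$ is a root. It suffices to show that the other root is no larger, that is, $p_0\le p_2w_*^2$. Condition (4) is equivalent to $\alpha(2-\theta)\le\theta(3+\kappa)$. Together with $\dot\phi\le\alpha$, it gives

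$$\dot D=\theta\dot\phi(2\chi-\theta)\le\theta\big[\alpha(2-\theta)+2\alpha\theta(\phi-1)\big]\le\theta^2\big[3+\kappa+(2+\kappa)(\phi-1)\big]=\theta^2\phi^2p_2.$$

  Hence $p_0\le p_2w_*^2$, as required. ∎

**Proof of Theorem 1:** Lemmas 3 and 4 give $\Delta_j\le Kc_j^2$ for every rival. Take $c_j=b_j^+$ in (6), and use $\underline u_i\ge m_i(\infty)$. The last assertion follows from (2), since $u_i(0)=b_i^+$ at rest. ∎

## 3 Sharpness of the constant

Two nonoverlapping groups suffice to show that Theorem 1 cannot be improved under (4), and that it has the right order in general.

**Theorem 2** *Let one group consist of a single neuron with input 1. One can choose a second group $A$, disjoint from it, and inputs to $A$, so that from rest all activities in $A$ tend to zero and either of the following holds:*

1. *$P(A)$ is as close to $K_0$ as desired.*
2. *$P(A)\ge\frac1{100}\lfloor\log_2\frac1{8\beta}\rfloor$, provided that $\beta\le1/16$.*

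**Proof of 1:** Put $\omega=\theta/(1+\theta)$ and $\sigma=\sqrt{1-\omega^2}$. Let $A$ contain one neuron with input $0<a<1/(1+\theta)$, and $n$ neurons with input $\sigma/\sqrt n$. Then $P(A)=a^2+\sigma^2$ tends to $K_0$ as $a\to1/(1+\theta)$. Fix $a$. Denote the activity of the first neuron by $x$, the common activity of the other $n$ by $Z/(\beta n)$, and the rival's activity by $y$.

Set $\epsilon=1/(\beta\sqrt n)$, $s=t/\epsilon$ and $Y=y/\epsilon$. In the time $s$, we have $x'=O(\epsilon)$ and

$$Y'=-\epsilon Y+[1+\alpha\epsilon Y-\beta x-Z]^+,\qquad Z'=-\epsilon Z+[\sigma+\alpha\epsilon Z-Y]^+.$$

For $\epsilon=0$, the relation $(1-Z)^2-(\sigma-Y)^2=\omega^2$ holds until $Y=\sigma$, and $Z=1-\omega$ afterwards. Thus $Y'\ge\omega$ throughout, and $Y\ge2$ at $s=2/\omega$. By continuous dependence, at time $t_n=2\epsilon/\omega$ we have $(x,y,Z)\to(0,0,1-\omega)$ as $n\to\infty$. For large $n$, the argument of the rectifier in the $Z$ equation is negative at that time.

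Now let

$$w=1-\kappa y-\beta x-Z,\qquad V=\lambda(y-x)+1-a-\theta Z.$$

At $t_n$ these tend to $\omega$ and $1/(1+\theta)-a$, so both are positive for large $n$. As long as they remain positive, $\dot y=w>0$. The $n$ neurons then stay below threshold, and $\dot Z=-Z$. Also

$$M:=w+(1-\theta)Z-\dot x=\min\{V,\;w+(1-\theta)Z+x\}>0.$$

Using (3) and $(1-\theta)\beta\le1$, we find

$$\dot V=\lambda M>0,\qquad\dot w=Z-\kappa w-\beta\dot x\ge-(\kappa+\beta)w.$$

So $w$ and $V$ remain positive forever, and $Z\to0$. The bounded increasing functions $y$ and $V$ converge, and hence so does $x$. Since $M$ is integrable and $M\ge\min\{V(t_n),x\}$, the limit of $x$ is zero. ∎

**Proof of 2:** Let $L=\lfloor\log_2\frac1{8\beta}\rfloor$. For $l=1,\dots,L$, put $t_l=2^l$ and $a_l=\beta t_l/2\le1/16$. Give $A$ a class of $n_l=\lfloor1/(64a_l^2)\rfloor$ neurons with input $a_l$ and common activity $x_l$. Each class has power between $1/100$ and $1/64$.

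Let $q=\beta\sum_ln_lx_l$, and consider an initial time interval on which $q\le1/4$. There the rival satisfies $\dot y\ge\frac34-\kappa y$, so

$$y\ge\tfrac34g(t)\ge\tfrac12\min\{t,\,1/(4\beta)\}.$$

Hence $\beta y\ge a_l$ for $t\ge t_l$, and $\beta y\ge2a_l$ for $t\ge2t_l$. Since $\dot x_l\le\max\{-x_l,\,a_l-\beta y\}$, we get $x_l\le a_l\min\{t,t_l\}$. For $t\ge2t_l$ we also get $\dot x_l\le-\min\{x_l,a_l\}\le-x_l/t_l$. Therefore $x_l\le a_lt_lf(t/t_l)$, where $f(s)=\min\{s,e^{2-s}\}$, and

$$q\le\frac1{32}\sum_lf(2^{-l}t)\le\frac6{32}<\frac14.$$

Here the terms with argument at most 2 sum to at most 4, and the others to less than 2. By continuity $q$ never reaches $1/4$. The estimates thus hold for all time, and every $x_l$ tends to zero. ∎

## 4 The actual winner

The square law identifies the winner whenever each rival faces enough power.

**Theorem 3** *Let $A$ be permitted, and suppose that*

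$$\sum_{i\in A}J_{ij}(b_i^+)^2>K\,P(A^c)\qquad\text{for every }j\notin A\text{ with }b_j>0.$$

*Then from rest the network converges to the state with $x_i=b_i^+/\kappa$ on $A$ and $x_j=0$ elsewhere.*

**Proof:** Every limit point $x^*$ is a steady state, so $\kappa x^*=[b-\beta Jx^*]^+$. It suffices to show that $x^*$ vanishes outside $A$. Suppose that $x_j^*>0$ for a rival $j$. Then $b_j>0$.

In (5), take $c_j=b_j+\epsilon$, and $c_r=b_r^+$ for the other rivals. Choose $\epsilon>0$ so small that $\sum_{i\in A}J_{ij}(b_i^+)^2>K\sum_{r\notin A}c_r^2$. By (6) and Lemmas 3 and 4, some $i_0\in A$ has $J_{i_0j}=1$ and $m_{i_0}(\infty)>0$.

Let $\delta=y_j(\infty)-x_j^*$. Lemma 1 gives $\delta\ge0$, $\kappa x_i^*\ge m_i(\infty)$ for all $i\in A$, and $\kappa x_{i_0}^*\ge m_{i_0}(\infty)+\beta\delta$. The steady state equation for $j$ then implies

$$b_j-\kappa x_j^*\ge\big(\mu_j(\infty)+\beta^2\delta\big)/\kappa.$$

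In (5), each $z_i$ tends to $m_i(\infty)/\kappa$. Since $y_j$ is bounded,

$$b_j+\epsilon-\kappa y_j(\infty)\le\mu_j(\infty)/\kappa.$$

Subtraction gives $\kappa\delta-\epsilon\ge\beta^2\delta/\kappa$, which is impossible because $\beta>\kappa$. ∎

For nonoverlapping groups, this says that a group wins from rest if its power exceeds $K$ times that of all the others combined. Under (4), Theorem 2 shows that no smaller constant will do.

Even when no group dominates, the output is nearly optimal. Regard $\kappa x^*$ as a reconstruction of $b^+$. The least squared error attainable by a vector supported on a permitted set is $\min_AP(A^c)$, where $A$ ranges over permitted sets.

**Corollary 1** *For any groups and any input, every limit point $x^*$ of the trajectory from rest satisfies*

$$\|b^+-\kappa x^*\|^2\le(1+K)\min_{A\text{ permitted}}P(A^c).$$

**Proof:** Fix a permitted $A$. By (2), the coordinates outside $A$ contribute at most $P(A^c)$. A coordinate $i\in A$ contributes at most $(b_i^+-\underline u_i)^2\le(b_i^+)^2-\underline u_i^2$. Now apply Theorem 1. ∎

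If $x^*$ is stable, its active set $S$ is permitted and the left side equals $P(S^c)$. An exact tie can instead lead to an unstable steady state. The corollary covers that case too. Because Theorem 1 allows any initial condition, breaking the tie with a small $x(0)$ adds to the bound only a term that tends to zero with $x(0)$.

## 5 Examples

**Many weak inputs against one strong input** Let a single neuron with input 1 compete with a disjoint group of $n$ neurons, where $n$ is large. If each of them receives $n^{-2/3}$, their summed input is $n^{1/3}$, yet by Theorem 3 they lose from rest. If each receives $n^{-1/3}$, they win. So neither the largest summed input nor the largest single input predicts the winner. In both cases, both groups are potential winners in the sense of [1].

**A third competitor** Take three disjoint groups. Two have $n$ neurons each, all with input 1, and the third is a single neuron with input 3 and activity $y$. From rest, the $2n$ neurons share an activity $x$ with $\dot x\le\max\{-x,\,1-\beta nx-\beta y\}$. Hence $\beta nx\le1$, and so $\dot y\ge1-\kappa y$. It follows that $\liminf\beta y\ge\beta/\kappa>1$, which forces $x\to0$.

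The two large groups hold each other back, and the single neuron wins. The squared error is $2n$, while the optimum is $n+9$ for $n\ge9$. Thus for no $\alpha$ and $\beta$ can the factor in Corollary 1 be lowered below 2. The example also shows why the guarantee must concern the discarded power: the retained power can be an arbitrarily small fraction of the best possible.

**The ring network** For the parameters $\alpha=0.4$ and $\beta=1$ used in [1], condition (4) holds and $K=14/9$. Let the groups be the windows of a given width on a ring. For every stimulus, the response from rest has squared error at most $23/9$ times that of the best window, whatever the size of the ring or the width.

## 6 Discussion

The complements of the permitted sets are the vertex covers of the graph of inhibitory connections, and every graph arises from some collection of groups. The optimum in Corollary 1 is therefore a minimum vertex cover with weights $(b_i^+)^2$. Whenever the network settles from rest into a stable state, its inactive neurons form a cover within a factor $1+K$ of the minimum. Under (4), the network's worst-case ratio lies between

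$$2\qquad\text{and}\qquad2+\frac1{2\alpha+2\beta-1}.$$

For comparison, any fixed ratio below 2 is hard to achieve in polynomial time under the Unique Games Conjecture [11], and a recent preprint reports NP-hardness without that conjecture [12]. We make no claim about the time the network takes to settle.

Two constants remain undetermined. One is the exact approximation ratio at finite $\beta$. The other is the best constant in Theorem 1 when (4) fails, where we know only its order. Theorem 2 shows that some such condition is needed. When self-excitation is near one and $\beta$ is small, a single neuron can defeat a succession of opponents on different time scales, recovering between encounters.

The learning rule of [1] determines which memories are stored, but it leaves many of them stable under a given input. Our results show that a return to rest between stimuli is enough to make retrieval robust, with a guarantee that does not deteriorate as more groups are learned.
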